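# Resolvent Kurtosis: A Phase Transition in the Label Complexity of Dimension Reduction under Linearity and Constant Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels are needed for sufficient dimension reduction when unlabeled covariates are available and the linearity and constant variance conditions hold at the true subspace. Suppose that the index has a bounded fourth moment and a uniformly positive excess kurtosis matrix, and that the first two inverse moments cover the subspace. Given enough unlabeled data, $O(\log^2p)$ labels then suffice, and the estimator is computable in quasi-polynomial time. The remaining covariates need only finite fourth moments, of any size. Polynomially many unlabeled points are enough when the eighth moments are polynomially bounded.

In the logistic single index model with fixed excess kurtosis $\kappa$, the worst-case label complexity is exactly of order $\log^2p$ for $\kappa>0$ and of order $p$ for $\kappa\le0$. The main tool is a general theorem: a Hermitian quartic form of bounded spectral norm in $r$ variables has at most $r^{O(\log r)}$ uniformly nondegenerate local maxima on the sphere, and all of them can be found in that time.

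## 1 Introduction

The regression of an outcome $Y$ on a $p$ dimensional feature $X$ is often governed by a $d$ dimensional index $Z=\beta^{\mathrm T}X$. Sufficient dimension reduction estimates the span of $\beta$ without modeling the link. Its standard tools are sliced inverse regression (SIR) [19] and sliced average variance estimation (SAVE) [12]. Both use the linearity condition, that $E(X\mid Z)$ is linear. SAVE also uses the constant variance condition, that $\mathrm{cov}(X\mid Z)$ is constant. These conditions are usually considered harmless, because under mild assumptions they hold approximately in most directions [15, 18].

The two conditions involve $\beta$ but not $Y$. Kernel information augmentation [3] exploits this by using unlabeled covariates to update SIR, SAVE and generalized linear model estimators. Ma, Jiang and Henmi [20] also obtain efficiency gains from the conditions. Both works concern asymptotic variances for fixed $p$. Other semi-supervised methods impute the missing outcomes [10] or estimate the score function of $X$ [23]. Label-free methods such as [5, 8, 24] assume that the hidden subspace is independent of its complement. This leaves a global question: *if only the two conditions tie $\beta$ to the remaining covariates, how many labels are needed?*

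We show that the answer turns on the sign of the kurtosis of the index. With positive excess kurtosis, quantified in (C2) below, only $p^{O(\log p)}$ subspaces can satisfy the two conditions. This is true for every law of $X$ with finite fourth moments. The subspaces can be listed from unlabeled data, and the labels only have to choose among them, as in [9]. Under a coverage condition this takes $O(\log^2p)$ labels (Theorem 1). In the logistic model the order $\log^2p$ cannot be improved, while for zero or negative excess kurtosis the worst case requires order $p$ labels (Theorem 3).

The proof has two parts. First, we replace the fourth cumulant operator, which may be arbitrarily large, by a bounded function of it. The resulting contrast, the *resolvent kurtosis*, has a nondegenerate local maximum at the true subspace. Second, we count and find all such maxima of an arbitrary bounded Hermitian quartic form (Theorem 2).

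Maximizing such forms includes the best separable state problem. At constant accuracy, the general algorithms for that problem take time $\exp\{\widetilde O(\sqrt r)\}$ in dimension $r$ [2, 4, 17], and quasi-polynomial algorithms are known for special operators [6]. Theorem 2 gives quasi-polynomial time for every operator whose optimum is uniformly nondegenerate.

Our search works on the symmetric extensions of [13]. It simulates the protective measurements of [1, 14], using time-averaged observables as in [11]. The guarantees in [11, 14] require a spectral gap or access to the projector onto the state. We use an energy barrier instead, in the spirit of [25], and establish the barrier by a Bogoliubov-type bound as in [22]. No result of [3] is used.

**Notations and the standardization.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes absolute constants. Assumptions and errors are stated in coordinates where $EX=0$ and $\mathrm{cov}(X)=I$; the estimator does not need to know these coordinates. Let $1\le d<p$, $\beta^{\mathrm T}\beta=I_d$ and $U=\mathrm{span}(\beta)$. The projection onto a subspace $V$ is $P_V$, and $P=P_U$, $Q=I-P$. For unit vectors, $\rho(u,v)=\|uu^*-vv^*\|_F$, and we identify vectors that differ by a phase. On a tensor product, $A_l$ is $A$ acting on factor $l$. Running times count arithmetic operations, with eigendecomposition as a polynomial-time primitive.

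## 2 Resolvent Kurtosis for Sufficient Dimension Reduction

### 2.1 Algorithms and properties

We observe $n$ copies of $(X,Y)$ and $N$ further copies of $X$, all independent. The outcome $Y$ is independent of $X$ given $Z$. We are given $d$ and a number $b\ge3$ that bounds the constants in the conditions below.

A *Hermitian quartic form* on $\mathbb C^r$ is a function
$$F(v)=\langle v\otimes v,B(v\otimes v)\rangle/\|v\|^4,$$
where $B$ is Hermitian and vanishes on antisymmetric tensors. It is *bounded* if $\|B\|\le1$. For $0<\delta\le1$, a unit vector $u$ is a *$\delta$-sharp maximum* if
$$F(u+w)\le F(u)-\delta\|w\|^2+o(\|w\|^2)\qquad\text{as }w\to0,\ w\perp u .$$
*Local ascent* from a unit vector $v$ means projected gradient ascent of $F(v+w)$ over $\{w\perp v:\|w\|\le2c\delta\}$, where $c$ is the absolute constant of Lemma 2.

Let $J$ swap the factors of $\mathbb C^p\otimes\mathbb C^p$, and define
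$$\mathcal C=\mathrm{cov}(X\otimes X),\qquad K=\mathcal C-I-J,\qquad \Gamma=\lambda K(K+\lambda)^{-1},\qquad\lambda=4b^4 .$$
The entries of $K$ are the fourth cumulants of $X$. Since $\mathcal C\succeq0$, we have $K\succeq-2$. Hence $\|\Gamma\|\le\lambda$, however large $K$ is. Also $J\Gamma=\Gamma J=\Gamma$.

For an antisymmetric tensor $\omega\in\wedge^d\mathbb C^p$, define the $p\times p$ matrix $\gamma(\omega)\succeq0$ by
$$\mathrm{tr}\{A\gamma(\omega)\}=\Big\langle\omega,\sum_{l=1}^dA_l\,\omega\Big\rangle\qquad\text{for all }A. \tag{1}$$
If $\omega_V$ is the normalized wedge product of a basis of $V$, then $\gamma(\omega_V)=P_V$. The resolvent kurtosis is
$$F_X(\omega)=\frac{\mathrm{tr}[\Gamma\{\gamma(\omega)\otimes\gamma(\omega)\}]}{d^2\lambda\|\omega\|^4}. \tag{2}$$
This is a bounded Hermitian quartic form in $\binom pd$ variables. Its operator is the compression of $\Gamma/\lambda$ acting on the first factors of the two copies of $\omega$.

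Let $V(\omega)$ be the span of the $d$ leading eigenvectors of $\mathrm{Re}\,\gamma(\omega)$. Partition the range of $Y$ into finitely many slices $I_h$, and set
$$\delta_0=1/(4b^6),\qquad\varepsilon=(c\delta_0)^2/(76b^2),\qquad L=b/\varepsilon .$$

**Algorithm 1** Estimate $U$

*Step 1:* Compute the mean $\bar X$ and covariance $\widehat\Sigma$ of the unlabeled sample, and replace every covariate by $\widehat X=\widehat\Sigma^{-1/2}(X-\bar X)$. Let $\widehat{\mathcal C}$ be the unlabeled sample covariance of $\widehat X\otimes\widehat X$, and let $\widehat F$ be the corresponding form (2).

*Step 2:* Use Theorem 2 to list the $\delta_0/2$-sharp maxima of $\widehat F$ to accuracy $\varepsilon/(6dL)$. Replace each listed $\omega$ by $V(\omega)$.

*Step 3:* For each listed $V$, let $\widehat z_i$ be the point nearest to $P_V\widehat X_i$ in the centered ball of radius $L$. From the labeled sample compute
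$$\widehat g(V)=\frac1n\sum_{i=1}^n\Big(\big(\widehat z_i,\ \widehat z_i\widehat z_i^{\mathrm T}-P_V\big)1\{Y_i\in I_h\}\Big)_h,\qquad\widehat t(V)=d-\frac1n\sum_{i=1}^n\|\widehat z_i\|^2,$$
viewing $\widehat g(V)$ as one long vector. Let $\widetilde V$ maximize the score $\|\widehat g(V)\|-2\widehat t(V)$.

*Step 4:* Run local ascent on $\widehat F$ from $\omega_{\widetilde V}$, with $\delta=\delta_0$, to accuracy $1/N$. If the result is $\omega$, return the subspace $\widehat\Sigma^{-1/2}V(\omega)$. Call its projection $\widehat P$.

Put $m_h=E[X1\{Y\in I_h\}]$ and $M_h=E[(XX^{\mathrm T}-I)1\{Y\in I_h\}]$. Our conditions are the following.

(C1) $E(X\mid Z)=PX$ and $\mathrm{cov}(X\mid Z)=Q$.

(C2) $E\|Z\|^4\le b$ and $E(\|Z\|^2ZZ^{\mathrm T})-(d+2)I_d\succeq I_d/b$.

(C3) $\sum_h(m_hm_h^{\mathrm T}+M_h^2)\succeq P/b$.

The matrix in (C2) is the excess kurtosis matrix of [21]; for $d=1$ it is $EZ^4-3$. Condition (C2) implies $d^2\le b$. It holds, for a suitable $b$, when $Z$ is multivariate Laplace, multivariate $t$ with more than four degrees of freedom, or has independent components of positive finite excess kurtosis. Condition (C3) says that SIR and SAVE together detect every direction of $U$.

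The accuracy of the unlabeled moments is measured by
$$\eta=\|\bar X\|+\|\widehat\Sigma^{-1/2}-I\|+\|\widehat{\mathcal C}-\mathcal C\| .$$

**Theorem 1.** *Suppose $E\|X\|^4<\infty$, and let $0<\alpha<1/2$.*

*(a) At most $\exp(b^C\log^2p)$ subspaces of dimension $d$ satisfy (C1) and (C2).*

*(b) Suppose (C1)–(C3) hold and $n\ge b^C\{\log^2p+\log(1/\alpha)\}$. Given any unlabeled sample with $\eta\le b^{-C}$, with probability at least $1-\alpha$,*
$$\|\widehat P-P\|_F\le b^C(\eta+1/N).$$
*Algorithm 1 takes time $\exp(b^C\log^2p)\,\mathrm{poly}(n,N)$.*

*(c) As $N\to\infty$, $\eta\to0$ almost surely. If $\mu=E\|X\|^8<\infty$ and $N\ge C\mu^2/\alpha$, then $\eta\le C\mu/\sqrt{\alpha N}$ with probability at least $1-\alpha$.*

Thus the tails of $QX$ affect only the number of unlabeled points. Once $n$ passes the threshold, the error bound no longer involves $n$. The dependence on $b$ is polynomial, so $d$ may grow with $p$. Step 2 rests on the next result.

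**Theorem 2.** *A bounded Hermitian quartic form on $\mathbb C^r$, $r\ge2$, has at most $R_0=\exp(C\delta^{-6}\log^2r)$ maxima that are $\delta$-sharp. For $\alpha,\epsilon\in(0,1/2)$, a randomized algorithm running in time $R_0\log(1/\alpha)\log(1/\epsilon)$ returns at most $R_0\log(1/\alpha)$ unit vectors. With probability at least $1-\alpha$, every $\delta$-sharp maximum is within $\rho$-distance $\epsilon$ of one of them.*

The maxima may lie at any height, and nothing is assumed about the rest of the landscape. Section 3 shows that the exponent $\log^2r$ is optimal for small fixed $\delta$.

**Corollary 1.** *Let $0\preceq M\preceq I$ act on $\mathbb C^r\otimes\mathbb C^r$, and let $f(x,y)=\langle x\otimes y,M(x\otimes y)\rangle/\|x\otimes y\|^2$. Suppose that a global maximizer $(x,y)$ of unit vectors satisfies*
$$f(x+w,y+w')\le f(x,y)-\{\delta-o(1)\}(\|w\|^2+\|w'\|^2)$$
*as $w,w'\to0$ with $w\perp x$, $w'\perp y$. Then $\max f$ can be computed to accuracy $\epsilon$, with probability $0.99$, in time $\exp(C\delta^{-6}\log^2r)\log(1/\epsilon)$.*

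*Proof.* We add a purity term, as in the product test [16]. For a unit vector $\Psi\in\mathbb C^r\otimes\mathbb C^r$ with reduced density matrices $\sigma_1,\sigma_2$, let
$$3F(\Psi)=\mathrm{tr}\{M(\sigma_1\otimes\sigma_2)\}+2\,\mathrm{tr}\,\sigma_1^2 .$$
This $F$ is a bounded Hermitian quartic form. If the leading Schmidt term of $\Psi$ is $\sqrt{1-t}\,x'\otimes y'$, then
$$3F(\Psi)\le f(x',y')+2t+2\{(1-t)^2+t^2\}=f(x',y')+2-2t+4t^2 .$$
Near $x\otimes y$, write $x'\propto x+w$ and $y'\propto y+w'$. The squared angle between $\Psi$ and $x\otimes y$ is $\{1+o(1)\}(\|w\|^2+\|w'\|^2+t)$, so $x\otimes y$ is $\delta/3$-sharp. Apply Theorem 2 and evaluate $f$ at the leading Schmidt pair of each listed vector. ∎

### 2.2 Sharpness of the true subspace

**Lemma 1.** *If $E\|X\|^4<\infty$ and (C1), (C2) hold, then $\omega_U$ is a $\delta_0$-sharp maximum of $F_X$.*

*Proof.* We first establish three properties of $\Gamma$.

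(i) *$U\otimes U$ is invariant under $\Gamma$.* By linearity, a fourth cumulant with three arguments in $U$ and one in $U^\perp$ vanishes. By constant variance, so does one with two arguments in each. Hence $U\otimes U$ is invariant under $K$, and therefore under $\Gamma$.

(ii) *The compression of $\Gamma$ to $U^\perp\otimes U$ is negative semidefinite.* The compression of $K$ is zero by the same cumulant identity, and
$$\Gamma=K-K^2(K+\lambda)^{-1}\preceq K .$$

(iii) *The partial trace $\Theta$ of $\Gamma|_{U\otimes U}$ satisfies $\Theta\succeq P/(2b)$.* The partial trace of $K|_{U\otimes U}$ is the matrix in (C2), and $\|K|_{U\otimes U}\|\le b$. The identity in (ii) gives $\Theta\succeq\{1/b-db^2/(\lambda-2)\}P\succeq P/(2b)$.

Now let $w\perp\omega_U$. Write $w=\sum_{j\ge1}w_j$, where $w_j$ has exactly $j$ wedge factors in $U^\perp$. There is a unique matrix $\Delta=Q\Delta P$ with $w_1=\sum_l\Delta_l\omega_U$. By (1),
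$$\gamma(\omega_U+w)=P+\Delta+\Delta^*+\gamma(w).$$
Set $D_-=\|w\|^2P-P\gamma(w)P$ and $D_+=Q\gamma(w)Q$. We need
$$D_-\succeq0,\qquad\mathrm{tr}D_-=\sum_jj\|w_j\|^2\ge\|w\|^2,\qquad D_+\succeq\Delta\Delta^*. \tag{3}$$
The first relation holds because $\sum_l(vv^*)_l$ is a projection on $\wedge^d\mathbb C^p$ for every unit $v$. The second is (1) with $A=P$. For the third, take $A=QAQ\succeq0$. Then $\sum_lA_l$ is positive semidefinite and preserves $j$, so $\mathrm{tr}(AD_+)\ge\langle w_1,\sum_lA_lw_1\rangle=\mathrm{tr}(\Delta^*A\Delta)$.

Expand (2) to second order. By (i), the terms pairing $P$ with an off-diagonal block vanish, as do the terms $\Delta\otimes\Delta$ and $\Delta^*\otimes\Delta^*$. What remains is
$$d^2\lambda\{F_X(\omega_U+w)-F_X(\omega_U)\}=-2\,\mathrm{tr}(\Theta D_-)+2\,\mathrm{tr}\{\Gamma(D_+\otimes P+\Delta\otimes\Delta^*)\}+O(\|w\|^3).$$
Since $J\Gamma=\Gamma$, we may replace $\Delta\otimes\Delta^*$ in the trace by
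$$(\Delta\otimes\Delta^*)J=(\Delta\otimes P)J(\Delta^*\otimes P)\succeq-\Delta\Delta^*\otimes P .$$
By (3), $\Gamma$ is then traced against a positive semidefinite operator supported on $U^\perp\otimes U$. That trace is at most zero by (ii). By (iii) and (3), the first term is at most $-\|w\|^2/b$. Finally, $bd^2\lambda\le4b^6$. ∎

**Lemma 2.** *There is an absolute constant $c>0$ with the following property. Let $F,\widehat F$ be bounded forms with $\|\widehat B-B\|\le\eta\le(c\delta)^2$, and let $u$ be a $\delta$-sharp maximum of $F$. Then $\widehat F$ has a $\delta/2$-sharp maximum $\widehat u$ with $\rho(\widehat u,u)\le C\eta/\delta$. Local ascent on $\widehat F$ from any $v$ with $\rho(v,u)\le c\delta$ reaches $\widehat u$ to accuracy $\epsilon$ in $C\delta^{-1}\log(1/\epsilon)$ steps. Distinct $\delta$-sharp maxima of $F$ are more than $c\delta$ apart.*

*Proof.* On $\{1/2\le\|v\|\le2\}$, the first three derivatives of a form are bounded, as multilinear maps, by $C$ times the norm of its operator. So on the ascent ball, the Hessian of $w\mapsto\widehat F(v+w)$ is at most $-2\delta+C(c\delta+\eta)$. This is at most $-\delta$ for small $c$.

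The line through $u$ meets $v+v^\perp$ at a point $v+w_0$ with $\|w_0\|\le c\delta$. There the gradient of $F$ vanishes, so that of $\widehat F$ has norm at most $C\eta$. By strong concavity, the maximizer lies within $C\eta/\delta\le Cc^2\delta$ of $w_0$. It is therefore interior for small $c$, and defines a critical point $\widehat u$ of $\widehat F$.

The Hessian bound with $v=\widehat u$ shows that $\widehat u$ is $\delta/2$-sharp. The bound with $v=u$ shows that only one critical point lies this close to $u$, so $\widehat u$ does not depend on the start. The step count is the standard one for smooth strongly concave functions. For the last claim, take $\widehat F=F$ and start at a second maximum. ∎

### 2.3 Proof of Theorem 2

Let $\mathcal H$ be the symmetric subspace of $(\mathbb C^r)^{\otimes k}$. Its dimension is $D\le r^k$. For an $r\times r$ matrix $A$, define on $\mathcal H$
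$$H=\binom k2^{-1}\sum_{l<l'}B_{ll'},\qquad A^{(k)}=\frac1k\sum_lA_l,\qquad\widetilde A=\frac1\tau\int_0^\tau e^{\mathrm itH}A^{(k)}e^{-\mathrm itH}\,dt .$$
The parameters are
$$s=c_1\delta^2,\quad\theta=\frac{\delta s}{32},\quad T=\Big\lceil\frac{r^4}s\Big\rceil,\quad\tau=\frac{C_1T}{\theta s},\quad k=\lceil C_2\delta^{-5}\log(r/\delta)\rceil,$$
where the absolute constants $c_1$ (small), $C_1$ and $C_2$ (large) are chosen in that order. Fix a Frobenius-orthonormal basis $\mathcal A$ of the Hermitian $r\times r$ matrices. For $A\in\mathcal A$, put $O_{A,\pm}=\frac12(2\pm\widetilde A)^{1/2}$. Then
$$O_{A,+}^2+O_{A,-}^2=I,\qquad O_{A,+}^2-O_{A,-}^2=\widetilde A/2. \tag{4}$$

**Algorithm 2** Draw one candidate

*Step 1:* Draw $\psi_0$ uniformly from an orthonormal basis of $\mathcal H$.

*Step 2:* For $t=1,\dots,T$, draw $A^t$ uniformly from $\mathcal A$. Draw a sign $\chi_t$ with probabilities $\|O_{A^t,\pm}\psi_{t-1}\|^2$. Let $\psi_t$ be $O_{A^t,\chi_t}\psi_{t-1}$, normalized.

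*Step 3:* Return a leading unit eigenvector $v$ of $\widehat\sigma=2r^2T^{-1}\sum_t\chi_tA^t$.

For the analysis, fix a $\delta$-sharp maximum $u$. Let $S=(I-uu^*)^{(k)}$, which measures the fraction of factors orthogonal to $u$. We show that the walk, if started at $u^{\otimes k}$, is confined by a barrier to small values of $S$.

**Lemma 3.** *If a unit vector $\psi\in\mathcal H$ lies in the spectral subspace $\{s\le S\le3s\}$, then $\langle\psi,H\psi\rangle\le F(u)-4\theta$.*

*Proof.* Write $\langle\cdot\rangle$ for expectations in $\psi$. Let $B'=B-F(u)$ on symmetric tensors and $B'=0$ on antisymmetric ones. Then $\langle H\rangle-F(u)=\langle B'_{12}\rangle$. Let $\Pi_j$ project $\mathbb C^r\otimes\mathbb C^r$ onto tensors with exactly $j$ factors in $u^\perp$. We have $\Pi_0B'\Pi_0=0$, and $\Pi_1B'\Pi_0=0$ since $u$ is critical. By Takagi's factorization of complex symmetric matrices, there is an orthonormal basis $(e_i)$ of $u^\perp$ with
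$$B'(u\otimes u)=\sum_i\lambda_ie_i\otimes e_i,\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i^2\le1. \tag{5}$$
Put $h_{ij}=\langle e_i\otimes u,B'(e_j\otimes u)\rangle$, $\Lambda=\mathrm{diag}(2\lambda_i)$ and $G=-4h-(\delta/2)I$.

Sharpness says that $4w^*hw+\mathrm{Re}(w^{\mathrm T}\Lambda w)\le-\delta\|w\|^2$. Varying the phase of $w$ gives
$$w^*Gw\ge|w^{\mathrm T}\Lambda w|+\delta\|w\|^2/2 .$$
Thus $G\succeq\delta/2$. By Takagi's factorization again, the symmetric matrix $(G^{-1/2})^{\mathrm T}\Lambda G^{-1/2}$ has norm at most one. So $G_1=\Lambda G^{-1}\Lambda$ satisfies
$$G_1^{\mathrm T}\preceq G,\qquad\mathrm{tr}\,G_1\le8/\delta. \tag{6}$$

Let $a_i=(ue_i^*)^{(k)}$, $x_i=a_i\psi$ and $y_i=a_i^*\psi$. For a matrix $M$, write $\langle x,My\rangle=\sum_{ij}M_{ij}\langle x_i,y_j\rangle$. Separating equal and unequal tensor positions, and using the symmetry of $\psi$, gives
$$4\langle x,hx\rangle=(1-k^{-1})\langle\Pi_1B'\Pi_1\rangle+4k^{-1}\langle h^{(k)}\rangle,$$
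$$\langle x,\Lambda y\rangle=2(1-k^{-1})\langle\Pi_2B'\Pi_0\rangle,$$
$$\langle x,x\rangle=\langle S(1-S)\rangle+k^{-1}\langle S\rangle\ge s/2 .$$
Here two-factor operators act on factors 1 and 2. Since $\langle\Pi_1\rangle\le6s$ and $\langle\Pi_2\rangle\le9s^2$, the other blocks of $B'$ contribute at most $Cs^{3/2}$. Hence
$$\langle H\rangle-F(u)\le4\langle x,hx\rangle+\mathrm{Re}\langle x,\Lambda y\rangle+C(s^{3/2}+k^{-1}). \tag{7}$$

We have $[a_i,a_j^*]=k^{-1}(1\{i=j\}uu^*-e_je_i^*)^{(k)}$. As $G_1\succeq0$, this gives
$$\langle y,G_1y\rangle\le\langle x,G_1^{\mathrm T}x\rangle+k^{-1}\mathrm{tr}\,G_1 .$$
By the Cauchy–Schwarz inequality and (6),
$$\mathrm{Re}\langle x,\Lambda y\rangle\le\tfrac12\langle x,Gx\rangle+\tfrac12\langle y,G_1y\rangle\le\langle x,Gx\rangle+4/(\delta k).$$
Since $4h+G=-(\delta/2)I$, the right side of (7) is at most $-\delta s/4+Cs^{3/2}+C/(\delta k)$. By the choice of $c_1$ and $C_2$, this is at most $-\delta s/8=-4\theta$. ∎

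Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-2]$ and equals one on $[-1,\infty)$. Define
$$\Phi=\varphi\{(H-F(u))/\theta\},\qquad R=1\{S\le2s\},\qquad W=\Phi R\Phi .$$
Let $\widetilde S$ be the time average $\widetilde A$ for $A=I-uu^*$.

**Lemma 4.** *For all $A\in\mathcal A$, $\|[\widetilde A,W]\|\le s/T$. Moreover,*
$$\widetilde S\preceq4s+2(I-W),\qquad\langle u^{\otimes k},Wu^{\otimes k}\rangle\ge1-s .$$

*Proof.* Let $\Pi=1\{|S-2s|\le2/k\}$ and $\ell=\lfloor sk/2\rfloor-1$. One application of $H$ changes $S$ by at most $2/k$. So the first $\ell$ powers of $H+1\succeq0$ map the range of $\Pi$ into $\{s\le S\le3s\}$. Lemma 3 then gives
$$\|(H+1)^\ell\Pi\|\le\{1+F(u)-4\theta\}^\ell .$$
On the range of $\Phi$ we have $H+1\succeq1+F(u)-2\theta$. Therefore
$$\|\Phi\Pi\|\le\zeta:=e^{-\theta\ell}.$$

Let $O$ be $H$ or $A^{(k)}$. The commutator $[O,R]=(I-R)OR-RO(I-R)$ has norm at most one and equals $\Pi[O,R]\Pi$. Hence $\|[O,R]\Phi\|\le\zeta$. Integrating the case $O=H$ gives
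$$\|(e^{\mathrm itH}Re^{-\mathrm itH}-R)\Phi\|\le|t|\zeta. \tag{8}$$
Since $\Phi$ commutes with $H$, (8) and the case $O=A^{(k)}$ yield $\|\Phi[\widetilde A,R]\Phi\|\le(1+2\tau)\zeta$.

The operator $\mathrm i[H,\widetilde A]$ is the time average of a derivative, so its norm is at most $2/\tau$. Fourier inversion of $\varphi'$, together with $\|[e^{\mathrm itH},\widetilde A]\|\le|t|\,\|[H,\widetilde A]\|$, gives $\|[\Phi,\widetilde A]\|\le C/(\theta\tau)$. Thus
$$\|[\widetilde A,W]\|\le C/(\theta\tau)+(1+2\tau)\zeta .$$
The first term is at most $s/(2T)$ by the choice of $C_1$. So is the second by the choice of $C_2$, because $\theta\ell$ is of order $\delta^5k$ while $\tau T/s$ is polynomial in $r/\delta$.

Next, splitting $I=\Phi+(I-\Phi)$ gives
$$I-R\preceq2\Phi(I-R)\Phi+2(I-\Phi)^2\preceq2(I-W).$$
Hence $S\preceq2s+2(I-W)$. Averaging over time and using (8), with $\tau\zeta\le s$, proves the bound on $\widetilde S$.

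By (5), $\{H-F(u)\}u^{\otimes k}$ is the average of $\binom k2$ orthogonal vectors of norm at most one. Chebyshev's inequality gives $\langle u^{\otimes k},\Phi u^{\otimes k}\rangle\ge1-4/(\theta k)^2$. Since $Ru^{\otimes k}=u^{\otimes k}$,
$$\|R\Phi u^{\otimes k}\|^2\ge\langle u^{\otimes k},\Phi u^{\otimes k}\rangle^2\ge1-8/(\theta k)^2\ge1-s .\qquad∎$$

*Proof of Theorem 2.* First suppose that Algorithm 2 starts at $\psi_0=u^{\otimes k}$. The power series of $\frac12(2\pm x)^{1/2}$ gives $\|[O_{A,\pm},W]\|\le\|[\widetilde A,W]\|/4$. By (4) and Lemma 4,
$$\Big\|\sum_\pm O_{A,\pm}WO_{A,\pm}-W\Big\|\le s/T .$$
Consequently $E\langle\psi_t,(I-W)\psi_t\rangle\le2s$ for all $t\le T$.

Define $\sigma_t$ by $\mathrm{tr}(A\sigma_t)=\langle\psi_{t-1},\widetilde A\psi_{t-1}\rangle$ for all $A$. It is positive semidefinite with trace one, so Lemma 4 gives
$$E\|\sigma_t-uu^*\|_F^2\le2E(1-u^*\sigma_tu)=2E\langle\psi_{t-1},\widetilde S\psi_{t-1}\rangle\le16s .$$
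By (4), the conditional mean of $2r^2\chi_tA^t$ given the past is $\sigma_t$. Orthogonality of martingale differences gives
$$E\Big\|\widehat\sigma-T^{-1}\sum_t\sigma_t\Big\|_F^2\le4r^4/T\le4s .$$
Thus $E\|\widehat\sigma-uu^*\|_F^2\le40s$. The output $v$ minimizes $\|\widehat\sigma-vv^*\|_F$ over unit vectors, so $E\rho(v,u)^2\le160s$. For small $c_1$, it follows that $\rho(v,u)\le c\delta/2$ with probability at least $1/2$.

Now use the random start of Step 1. Let $O$ be the ordered product of the operators along a given record $(A^t,\chi_t)_{t\le T}$. The probability of this record is
$$r^{-2T}D^{-1}\|O\|_F^2\ \ge\ D^{-1}r^{-2T}\|Ou^{\otimes k}\|^2 ,$$
and the right side is $1/D$ times its probability under the start $u^{\otimes k}$. Therefore Algorithm 2, which does not depend on $u$, returns a point within $c\delta/2$ of $u$ with probability at least $1/(2D)$.

By Lemma 2, these events are disjoint for distinct $\delta$-sharp maxima. So there are at most $2D$ such maxima. Repeat Algorithm 2 independently $\lceil2D\log(2D/\alpha)\rceil$ times, and run local ascent from each output for the number of steps in Lemma 2. By a union bound, all the maxima are found with probability at least $1-\alpha$. Each run of Algorithm 2 costs $\mathrm{poly}(r^k,T)$, and $k\log r\le C\delta^{-6}\log^2r$. ∎

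### 2.4 Proof of Theorem 1

*Part (a).* Distinct subspaces have distinct wedge products. Apply Lemma 1 and Theorem 2 with $r=\binom pd\le p^d$.

*Part (b).* Condition on the unlabeled sample. An affine change of the raw covariates changes $\widehat X$ only by a fixed orthogonal map, which affects none of the bounds below. We therefore work in the standardized coordinates. For unit $\omega$ and any $d$ dimensional real subspace $V$,
$$\|P_{V(\omega)}-P\|_F\le2\|\gamma(\omega)-P\|_F\le3d\,\rho(\omega,\omega_U),\qquad\rho(\omega_V,\omega_U)\le\|P_V-P\|_F. \tag{9}$$
The first chain holds because $P_{V(\omega)}$ is the real rank $d$ projection nearest to $\gamma(\omega)$, and partial traces contract the trace norm. The last inequality is $1-\prod_j\cos^2\vartheta_j\le\sum_j\sin^2\vartheta_j$ for the principal angles $\vartheta_j$.

The resolvent identity gives $\|\widehat\Gamma-\Gamma\|\le\lambda^2(\lambda-2)^{-2}\eta\le4\eta$. So the operators of $\widehat F$ and $F_X$ differ by at most $\eta$. By Lemmas 1 and 2, $\widehat F$ has a $\delta_0/2$-sharp maximum $\widehat\omega$ with
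$$\rho(\widehat\omega,\omega_U)\le C\eta/\delta_0. \tag{10}$$
By Theorem 2 and (9), with probability at least $1-\alpha/2$ the list contains a subspace $V_0$ with $\|P_{V_0}-P\|_F\le\varepsilon/L$. The list is independent of the labeled sample, and the logarithm of its size is at most $b^C\log^2p+\log(2/\alpha)$.

Let $z_V$ be the point nearest to $P_VX$ in the ball of radius $L$. Put
$$g(V)=(P_Vm_h,\ P_VM_hP_V)_h,\qquad t(V)=d-E\|z_V\|^2=E(\|P_VX\|^2-L^2)_+ .$$
The estimates in Step 3 have three sources of error.

- Truncation biases the estimate of $g(V)$ by at most $2t(V)$.
- Using $\widehat X$ for $X$ adds a bias of at most $CL\sqrt d\,\eta$. Indeed $E\|P_V(\widehat X-X)\|\le3\sqrt d\,\eta$, and the summands are $CL$-Lipschitz in $P_V\widehat X$.
- The summands have norm at most $CL^2$. By Hoeffding's inequality in Hilbert space, their average deviates from its mean by more than $CL^2\sqrt{x/n}$ with probability at most $2e^{-x}$.

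A union bound over the list shows that, with probability at least $1-\alpha/2$, every listed $V$ satisfies
$$\|\widehat g(V)-g(V)\|\le2t(V)+\varepsilon,\qquad|\widehat t(V)-t(V)|\le\varepsilon .$$
Its score then lies between $\|g(V)\|-4t(V)-3\varepsilon$ and $\|g(V)\|+3\varepsilon$.

By (C1) and conditional independence, $m_h=Pm_h$ and $M_h=PM_hP$. Hence $\|g(V)\|\le\|g(U)\|$ for all $V$, and
$$\|g(U)\|^2\le E\|Z\|^2+E\|ZZ^{\mathrm T}-I_d\|_F^2\le b .$$
For the good candidate,
$$\|g(V_0)-g(U)\|\le2\sqrt b\,\varepsilon/L\le\varepsilon,\qquad t(V_0)\le t(U)+2L\|P_{V_0}-P\|_F\le b/L^2+2\varepsilon\le3\varepsilon .$$
Comparing the scores of $\widetilde V$ and $V_0$ gives $\|g(\widetilde V)\|\ge\|g(U)\|-19\varepsilon$. With (C3),
$$\frac{\|P_{\widetilde V}-P\|_F^2}{2b}\le\mathrm{tr}\Big\{(I-P_{\widetilde V})\sum_h(m_hm_h^{\mathrm T}+M_h^2)\Big\}\le\|g(U)\|^2-\|g(\widetilde V)\|^2\le38\sqrt b\,\varepsilon .$$
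By (9) and the choice of $\varepsilon$, we get $\rho(\omega_{\widetilde V},\omega_U)\le c\delta_0$. Lemma 2 shows that Step 4 converges to $\widehat\omega$. The error bound follows from (9) and (10), since multiplication by $\widehat\Sigma^{-1/2}$ moves the projection by at most $C\sqrt d\,\eta$. The running time follows from Theorem 2.

*Part (c).* The first claim is the law of large numbers. For the second, note that $p\le\mu^{1/4}$ and $E\|X\|^4\le\mu^{1/2}$. By Chebyshev's inequality, the following hold together with probability at least $1-\alpha$:

- the first two sample moments have Frobenius error at most $\nu=C\mu^{1/4}/\sqrt{\alpha N}$;
- the fourth sample moment tensor has Frobenius error at most $C\sqrt{\mu/(\alpha N)}$;
- the sample mean of $\|X\|^4$ is at most $C\mu^{1/2}$.

Then $\|\widehat X-X\|\le C\nu(1+\|X\|)$, so standardization changes the fourth sample moment by at most $C\nu\mu^{1/2}$. The sample second moment of $\widehat X$ is exactly $I$. Thus $\eta\le C\mu/\sqrt{\alpha N}$. ∎

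## 3 Label Complexity in the Generalized Linear Model

### 3.1 The phase transition

We now take $d=1$, $\|\beta\|=1$ and the logistic model
$$\Pr(Y=1\mid X)=\{1+\exp(-\beta^{\mathrm T}X)\}^{-1}.$$
For $\kappa\ge-2$, let $\mathcal M_p(\kappa)$ consist of all pairs (law of $X$, $\beta$) such that $X$ is standardized with finite fourth moments, (C1) holds, and $EZ^4=3+\kappa$.

Consider procedures that receive $n$ labeled observations and the exact law of $X$. Let $n^*(p,\kappa)$ be the least $n$ for which some procedure attains $\|\widehat P-P\|_F\le1/2$ with probability at least $2/3$ throughout $\mathcal M_p(\kappa)$.

**Theorem 3.** *For fixed $\kappa$, as $p\to\infty$,*
$$n^*(p,\kappa)\asymp\begin{cases}\log^2p,&\kappa>0,\\ p,&-2\le\kappa\le0,\end{cases}$$
*with constants depending only on $\kappa$. Both lower bounds hold for laws with $E\|X\|^8\le Cp^8$.*

Gaussian designs, such as those simulated in [3], have $\kappa=0$. An arbitrarily small fixed positive excess kurtosis already changes the order of the label complexity.

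**Remark 1.** The obstruction for $\kappa<0$ comes from a large operator $\mathcal C$. Suppose that $\|\mathcal C\|\le b$, and replace the matrix inequality in (C2) by the upper bound $-I_d/b$. Then $\Gamma=-K$ has properties (i)–(iii) of Lemma 1, and Theorem 1 holds for this contrast with the same proof.

### 3.2 Proof of Theorem 3

*Upper bounds.* By (C1), $E(XY)=\frac12E\{Z\tanh(Z/2)\}\beta$. The Paley–Zygmund inequality gives $\Pr(Z^2\ge1/2)\ge1/\{4(3+\kappa)\}$, so $\|E(XY)\|$ is bounded below in terms of $\kappa$. The estimator $n^{-1}\sum_iX_iY_i$ has mean squared error at most $p/n$. Hence $n^*=O(p)$ for every $\kappa$.

For $\kappa>0$, conditions (C2) and (C3) hold with slices $\{0\},\{1\}$ and with $b$ depending only on $\kappa$. Running Algorithm 1 with population moments, so that $\eta=0$, gives $n^*=O(\log^2p)$.

*Reduction of the lower bounds to counting.* Suppose that one law of $X$ belongs to $\mathcal M_p(\kappa)$ together with each of $M$ directions, whose pairwise inner products are at most $1/2$ in absolute value. Their projections are more than $1$ apart, so an output is accurate for at most one of them. Given the covariates and its own randomness, a procedure has at most $2^n$ possible outputs. Its average success probability is therefore at most $2^n/M$, which forces $n^*\ge\log_2M-1$.

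It is enough to construct such a law $X^0$ in a dimension $q\le p$, with excess kurtosis $\kappa_0$ satisfying $\kappa/\kappa_0\in[0,1]$. Indeed, take
$$X=aX^0+\sqrt{1-a^2}\,G,\qquad a^4=\kappa/\kappa_0,$$
with $G$ an independent standard Gaussian vector, and append $p-q$ independent standard normal coordinates. The excess kurtosis becomes $\kappa$. Conditioning first on $(\beta^{\mathrm T}X^0,\beta^{\mathrm T}G)$ shows that (C1) is preserved. Both constructions below have $\|X^0\|\le p$, which gives the eighth moment bound.

*The case $\kappa\le0$.* Let $X^0$ be uniform on $\{\pm\sqrt p\,e_j:j\le p\}$. For every $\beta\in\{\pm1\}^p/\sqrt p$, the index $Z$ is a random sign, so $\kappa_0=-2$. Moreover $E(X^0\mid Z)=\beta Z$ and $E(X^0X^{0\mathrm T}\mid Z)=I$, which is (C1). By Hoeffding's inequality and a greedy choice, there are $e^{\Omega(p)}$ such directions with the required separation.

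*The case $\kappa>0$.* Fix a power of two $t\ge\kappa+3$, and choose $m$ with $q=t^m\le p<t^{m+1}$. Index the coordinates by $x\in\mathbb F_t^m$, and let $\mathrm{Tr}:\mathbb F_t\to\mathbb F_2$ be the trace. Let $f$ be a polynomial of degree at most two with independent uniform coefficients in $\mathbb F_t$. Put
$$\xi_x=(-1)^{\mathrm{Tr}f(x)},\qquad u=(1,\dots,1)^{\mathrm T}/\sqrt q,\qquad Z=u^{\mathrm T}\xi .$$
The moment $E\prod_i\xi_{x_i}$ is one if $\sum_if(x_i)=0$ for all such $f$, and zero otherwise. In particular $EZ^2=1$.

For four points, the linear monomials force the form $(x,\,x+y,\,x+y',\,x+y+y')$. The quadratic monomials then require $y_iy_j'=y_jy_i'$ for all $i,j$, which says that $y$ and $y'$ are linearly dependent. There are $q+(q-1)t$ such pairs. Hence
$$EZ^4=1+t-t/q,\qquad\kappa_0=t-2-t/q\ge\kappa .$$

To obtain exactly constant variance, we add a small weight on the coordinate axes, much as the standard basis completes the Kerdock line systems of [7]. With an independent uniform coordinate $j$ and an independent choice of branch, let
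$$X^0=\begin{cases}\xi&\text{with probability }1-1/q,\\ \sqrt q\,Ze_j&\text{with probability }1/q.\end{cases}$$
In both branches $u^{\mathrm T}X^0=Z$. The affine group of $\mathbb F_t^m$ acts doubly transitively on the coordinates, preserves the law of $X^0$, and fixes $Z$. Therefore $E(X^0\mid Z)=Zu$, and $E(X^0X^{0\mathrm T}\mid Z)$ is a linear combination of $I$ and $uu^{\mathrm T}$. Its quadratic form at $u$ is $Z^2$, and its trace is
$$(1-1/q)q+(1/q)qZ^2=q-1+Z^2 .$$
It therefore equals $I-uu^{\mathrm T}+Z^2uu^{\mathrm T}$. So $X^0$ is standardized and (C1) holds at $u$.

Coordinatewise multiplication by any possible value $\xi'$ of $\xi$ preserves the law of $X^0$. In the first branch this holds because the values form a group, and in the second because $Z$ is symmetric. Thus every $\beta=\xi'/\sqrt q$ satisfies (C1), with the same index law.

Restrict to the $t^{m(m-1)/2}$ directions given by the forms $\sum_{i<j}c_{ij}x_ix_j$. Let $f$ be the difference of two distinct such forms. Its polar form $f(x+y)+f(x)+f(y)$ is bilinear, alternating and nonzero, so it has rank at least two. The squared inner product of the two directions is
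$$q^{-2}\sum_y\sum_x(-1)^{\mathrm{Tr}\{f(x+y)+f(x)\}}\le t^{-2},$$
because the inner sum vanishes unless $y$ lies in the radical of the polar form. Hence
$$n^*\ge\tfrac12m(m-1)\log_2t-1,$$
which is of order $\log^2p$. ∎

**Remark 2.** Take $\kappa=1$ and $b=4$ in this construction. By Lemma 1, the bounded form $F_X$ on $\mathbb C^p$ has $\exp\{\Omega(\log^2p)\}$ maxima that are $4^{-7}$-sharp. So the exponent $\log^2$ is also optimal in Theorems 1(a) and 2.

## 4 Conclusion

For an index with positive excess kurtosis in the sense of (C2), the linearity and constant variance conditions leave only quasi-polynomially many candidate subspaces, whatever the size of the other fourth moments. With coverage and enough unlabeled data, $O(\log^2p)$ labels identify the right one. The logistic model shows that neither this order nor the sign condition can be improved in general. The estimator is a theoretical one: we have not optimized the powers of $b$ or the unlabeled sample size, and we do not know whether the same label complexity is attainable in polynomial time.
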